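\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}}
\newcommand{\Pb}{{\bf P}}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf Limit law of the likelihood ratio for quasi-Gaussian mixtures,\\[2mm]
with applications to the maximum likelihood number of clusters.}

\vspace{5mm}
{\bf Abstract.}
\end{center}

We test one cluster against an arbitrary location mixture in $\R^d$ when each factor of the kernel has a zero of order $\alpha$, as in the quasi-Gaussian model. For $\alpha>1$ the score of every additional cluster has infinite variance. We prove that the likelihood ratio statistic nevertheless converges in distribution. The limit has one independent Poisson term for each of the $2^d-1$ intersections of coordinate hyperplanes, and a Gaussian term if $\alpha\ge3$. As in Wilks' theorem, it depends neither on the true centre nor on the compact set of admissible centres. For $0<\alpha\le1$ the statistic diverges.

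We also find the limiting probability that maximum likelihood reports a single cluster. For $\alpha=2$ it is $(2/3)^{2^d-1}$.

\vspace{3mm}
{\it Key words and phrases:} maximum likelihood, number of clusters, quasi-Gaussian distribution, contrast function, infinite Fisher information, Poisson process, stable distribution.

\section{Introduction. Statement of the problem. Notations.}

Let $\alpha>0$, $d\ge1$, and consider the probability density
\[
f(x)=\prod_{i=1}^d f_0(x_i),\qquad f_0(y)=c\,|y|^\alpha e^{-\psi(y)}. \tag{1.1}
\]
The choice $\psi(y)=y^2/2$ gives the symmetric quasi-Gaussian density of \cite{OSZ}. We allow any even $C^4$ function $\psi$ which has bounded derivatives of orders $2,3,4$, satisfies $\psi(y)/|y|\to\infty$ as $|y|\to\infty$, and is definable in the real exponential field. The last condition holds if $\psi$ is built from arithmetic operations, $\exp$ and $\log$.

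Let $B\subset\R^d$ be compact. For a probability measure $H$ on $B$ put $f_H(x)=\int f(x-a)H(da)$. Given a sample $\xi_1,\dots,\xi_n$, let $\hat H_n$ be a maximizer of $\prod_l f_H(\xi_l)$. The size $\hat N_n$ of its support is the maximum likelihood estimate of the number of clusters. The likelihood ratio statistic for one cluster against any number of clusters is
\[
T_n=2\sup_H L_n(H)-2\sup_{a\in B}L_n(\delta_a),\qquad
L_n(H)=\sum_{l=1}^n\log\frac{f_H(\xi_l)}{f(\xi_l)}. \tag{1.2}
\]
Following \cite{OSZ}, we call $L_n$ the contrast function.

{\it Unless stated otherwise, the observations are i.i.d. from one cluster whose centre is interior to $B$. By translation we take this centre to be $0$.}

\vspace{2mm}
Ostrovsky, Sirota and Zeldin \cite{OSZ} gave exponential bounds for the error of maximum likelihood in a discrete parameter. Their motivating example was the number of quasi-Gaussian clusters. That example lies outside their hypotheses, for two reasons. The models are nested, so they are not separated in relative entropy. Moreover, for $a\ne0$ the score
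\[
s_a(x)=f(x-a)/f(x)-1
\]
has no moment of order $1+1/\alpha$.

The second fact also rules out the usual theory of mixtures when $\alpha\ge1$. That theory expresses the limit of the likelihood ratio through a Gaussian process indexed by square integrable scores \cite{DG,LS,AGM}. In general this limit depends on the kernel, on $B$ and on the true centre. For finite Gaussian mixtures and compact $B$, recent work gives tightness of the unrestricted likelihood ratio \cite{ZV1}, the rate $n^{-1/4}$ for $\hat H_n$ \cite{ZV2}, and tightness of $\hat N_n$ \cite{HSW}. When the information is infinite, a standard remedy is to change the test \cite{LCM}.

The closest result is due to Battey, McCullagh and Xiang \cite{BMX}. They mix two completely specified densities whose ratio is attracted to a stable law of index $\gamma$. They show that, under the null hypothesis, the estimated weight is positive with limiting probability $1-1/\gamma$. We use their idea that the sign of a stable variable decides whether a component is fitted. Poisson limits for a single location parameter, at singularities of order less than one, are classical \cite{IK}. It is also known in optics that zeros of a kernel help to resolve two sources \cite{Paur}.

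\vspace{2mm}
{\bf We determine the limits of $T_n$ and of $\Pb(\hat N_n=1)$ for every $\alpha>0$ and every $d$, with unknown centres and no bound on the number of fitted clusters.} We know of no earlier finite limit law for (1.2) in a model whose scores have infinite variance.

\vspace{2mm}
Below, $X$ is a generic observation, and $c,C$ are positive constants which may change from line to line.

\section{Main result: limit law of the likelihood ratio.}

Let $\alpha>1$, and let $\Pi$ be a Poisson process on $\R$ with intensity $\mu(du)=\frac{1+\alpha}{2}|u|^\alpha du$. For a function $s\ge0$ put
\[
\cL(s)=\lim_{M\to\infty}\Big[\sum_{u\in\Pi,\ |u|\le M}\log(1+s(u))-\int_{-M}^M s\,d\mu\Big].
\]
This is the log-likelihood ratio of the intensity $(1+s)\mu$ against $\mu$. Define
\[
\Lambda=2\sup_{\tau\ge0}\cL(\tau|u|^{-\alpha}), \tag{2.1}
\]
and, for $1<\alpha<3$,
\[
\Lambda^\circ=2\sup_{\rho,\ \tau\ge0}\cL\Big(\frac{\int|u-v|^\alpha\rho(dv)+\tau}{|u|^\alpha}-1\Big). \tag{2.2}
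\]
Here $\rho$ runs over the probability measures on $\R$ with mean zero and finite moment of order $\alpha$. The parameter $\tau$ fills in the zero of the density, and $\rho$ blurs it. Section 3 shows that both variables are well defined and finite. Their laws depend only on $\alpha$. For $\alpha=2$ they coincide, because $\int(u-v)^2\rho(dv)=u^2+\int v^2\rho(dv)$.

Put $\sigma=-\nabla f/f$ and $Q=\nabla^2f/(2f)$. Let $A_n=\sqrt{n\log n}$ if $\alpha=3$, and $A_n=\sqrt n$ otherwise. For $\alpha\ge3$,
\[
A_n^{-1}\sum_l Q(\xi_l)\Rightarrow Z,
\]
where $Z$ is a centered Gaussian symmetric matrix. For $\alpha>3$ this is the ordinary central limit theorem, and the entries $Z_{ij}$, $i\le j$, are independent and non-degenerate. For $\alpha=3$ the diagonal entries of $Q(X)$ are independent with tails $\sim Ct^{-2}$, and the other entries have finite variance. In that case $Z$ is diagonal with i.i.d. non-degenerate entries. Set
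\[
\bar\chi^2=\sup_{V\succeq0}\big[2\langle Z,V\rangle-q(V)\big],\qquad q(V)={\rm Var}\langle Z,V\rangle.
\]
If $d=1$ or $\alpha=3$, this is the sum of the squared positive parts of $d$ independent standard normal variables.

\vspace{3mm}
{\bf Theorem 2.1.} {\it Let $\alpha>1$. Then $T_n\Rightarrow T$, where
\[
T=\begin{cases}
\displaystyle\sum_{i=1}^d\Lambda_i^\circ+\sum_{j=1}^{2^d-1-d}\Lambda_j,&1<\alpha<3,\\[4mm]
\displaystyle\bar\chi^2+\sum_{j=1}^{2^d-1}\Lambda_j,&\alpha\ge3.
\end{cases} \tag{2.3}
\]
All summands are independent, and $\Lambda_j$, $\Lambda_i^\circ$ are copies of $\Lambda$, $\Lambda^\circ$. The law of $T$ does not depend on $B$ or on the true centre. If $\alpha\le3$ or $d=1$, it does not depend on $\psi$ either.}

\vspace{3mm}
{\bf Theorem 2.2.} {\it Let $\alpha>1$. Then
\[
\lim_{n\to\infty}\Pb(\hat N_n=1)=\begin{cases}
p(\alpha)^d\,\big(\frac{\alpha}{1+\alpha}\big)^{2^d-1-d},&1<\alpha<3,\\[2mm]
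\Pb(Z\prec0)\,\big(\frac{\alpha}{1+\alpha}\big)^{2^d-1},&\alpha\ge3.
\end{cases} \tag{2.4}
\]
Here $p(\alpha)=\Pb(\Lambda^\circ=0)$ satisfies
\[
0<p(\alpha)\le\frac{\min(\alpha,2)}{1+\alpha},\qquad p(2)=\frac23 .
\]
In particular, the limit is $(2/3)^{2^d-1}$ for $\alpha=2$, and $\alpha/(2+2\alpha)$ for $d=1$, $\alpha\ge3$.}

\vspace{3mm}
{\bf Theorem 2.3.} {\it Let $0<\alpha\le1$. Then $T_n\to\infty$ in probability, even if $H$ in (1.2) is restricted to two atoms. Hence $\Pb(\hat N_n=1)\to0$.}

\vspace{3mm}
{\bf Corollary 2.1.} {\it If $\alpha>1$, then $\hat H_n\{|a|>\varepsilon\}=O_P(n^{-\alpha/(1+\alpha)})$ for each $\varepsilon>0$. If $1<\alpha<3$, then also $\int|a|\,\hat H_n(da)=O_P(n^{-1/(1+\alpha)})$.}

\vspace{3mm}
Theorem 2.3 is proved in Section 4, and the other statements in Section 3.

\section{Estimates for the contrast function. Proofs.}

{\bf A. Scales and limit objects.}

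In this section $\alpha>1$. The point $a$ ranges over a fixed cube containing $B-B$. The symbol $J(x)$ denotes a function $C\exp(C\sum_i|x_i|)$. The letter $S$ ranges over the non-empty subsets of $\{1,\dots,d\}$, and $x_S=\prod_{i\in S}x_i$.

Conditioning on one coordinate and using induction on $r=|S|$ gives
\[
\Pb(|X_S|\le t)\sim C_r\,t^{1+\alpha}\log^{r-1}(1/t),\qquad t\to0. \tag{3.1}
\]
Define $h_r$ by $n\Pb(|X_S|\le h_r)=1$, and let $h=h_1$. Then $h_r\asymp(n\log^{r-1}n)^{-1/(1+\alpha)}$, so
\[
h_{r+1}/h_r\to0,\quad h/h_r\le C(\log n)^{d/2},\quad \sqrt n\,h\to\infty,\quad A_nh^\alpha\to0. \tag{3.2}
\]
If $\alpha\ge3$, then also $A_nh^2\to\infty$. We rescale observations and centres by
\[
u_S=u_S(x)=\frac{x_S}{h_{|S|}},\qquad
v_S=v_S(a)=\frac1{h_{|S|}}\prod_{i\in S}a_i\,e^{(\psi(0)-\psi(a_i))/\alpha}.
\]
By (3.1), $n\Pb(u_S(X)\in\cdot\,)$ converges vaguely to $\mu$.

Call $S$ {\it local} if $|S|=1$ and $\alpha<3$. Put
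\[
\begin{array}{lll}
k_S(z)=|1-z|^\alpha-1+\alpha z,& g_S(u)=|u|^{-\alpha}+u^{-2}&\text{if $S$ is local},\\[1mm]
k_S(z)=|z|^\alpha,& g_S(u)=|u|^{-\alpha}&\text{otherwise}.
\end{array}
\]
For local $S$ we have $k_S(z)\asymp z^2$ on $|z|\le1$ and $k_S(z)\asymp|z|^\alpha$ on $|z|\ge1$. Every power $|u|^{-b}$ which occurs in $g_S$ satisfies
\[
(1+\alpha)/2<b<1+\alpha. \tag{3.3}
\]
The ratio $\kappa_S(v,u)=k_S(v/u)/k_S(v)$ extends continuously to $v\in[-\infty,\infty]$, $u\ne0$, and
\[
\kappa_S+|u\,\partial_u\kappa_S|\le Cg_S(u). \tag{3.4}
\]
For non-local $S$ it equals $|u|^{-\alpha}$. For local $S$ it equals $u^{-2}$ at $v=0$ and $|u|^{-\alpha}$ at $v=\pm\infty$.

Let $\Pi_S$ be independent copies of $\Pi$, with associated functionals $\cL_S$, and put
\[
y_S(v)=\lim_{M\to\infty}\int_{|u|\le M}\kappa_S(v,u)\,(\Pi_S-\mu)(du).
\]
Almost surely, the centered counting function of $\Pi_S$ is $O(|u|^{(1+\alpha)/2+\varepsilon})$ at infinity for every $\varepsilon>0$. Integration by parts with (3.3) and (3.4) therefore shows that the limit is uniform in $v$. So $y_S$ is continuous on $[-\infty,\infty]$.

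For a finite measure $\nu$ on $[-\infty,\infty]$, of mass $|\nu|$, let $s^\nu(u)=\int\kappa_S(v,u)\nu(dv)$. With $\Phi(s)=s-\log(1+s)$ we have
\[
\cL_S(s^\nu)=\int y_S\,d\nu-\sum_{u\in\Pi_S}\Phi(s^\nu(u)). \tag{3.5}
\]
The series is dominated by $C|\nu|^2\sum g_S(u)^2$, which is a.s. finite. Hence (3.5) is continuous under weak convergence of $\nu$.

For non-local $S$, the functions $s^\nu$ are those in (2.1). For local $S$, the functions in (2.2) correspond to $\nu=k_S\rho+\tau\delta_\infty$.

Finally, let $\chi=1$ if $\alpha\ge3$ and $\chi=0$ otherwise. Define
\[
R_a=s_a-\langle a,\sigma\rangle-\chi\,a^\top Qa,\qquad
w_n(a)=\chi A_n|a|^2+\sum_Sk_S(v_S(a)).
\]
Then $\E R_a(X)=0$, and $w_n(a)>0$ for $a\ne0$.

\vspace{3mm}
{\bf B. An envelope.}

For $M\ge1$ let $E_M=\{x:\min_S|u_S(x)|\le M\}$. We call the observations in $E_M$ {\it extreme}. For fixed $M$ their number is $O_P(1)$.

\vspace{2mm}
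{\bf Lemma 3.1.} {\it For each $\delta\in(0,1]$ and each $x$ with non-zero coordinates,
\[
|R_a(x)|+\sum_j|x_j\partial_jR_a(x)|\le
J(x)\Big[C_\delta\sum_Sk_S(v_S)g_S(u_S)+\delta\chi|a|^2\sum_ix_i^{-2}\Big]. \tag{3.6}
\]
The right side is at most $w_n(a)F(x)$, where
\[
F(x)=J(x)\Big[C_\delta\sum_Sg_S(u_S)+\delta\chi A_n^{-1}\sum_ix_i^{-2}\Big].
\]
Moreover, for some $\varepsilon>0$,}
\[
\limsup_n\,n\E[F^2;E_M^c]\le C\delta^2+C'_\delta M^{-c},\qquad
\sup_n\,n\E[F^{1+\varepsilon};E_M]<\infty. \tag{3.7}
\]

{\bf Proof.} Put $z_i=a_i/x_i$, so that
\[
1+s_a(x)=\prod_i|1-z_i|^\alpha e^{\psi(x_i)-\psi(x_i-a_i)}. \tag{3.8}
\]
Suppose first that $\max_i|z_i|\le1/2$. Apply Taylor's formula to $t\mapsto s_{ta}(x)$ and to $t\mapsto x_j\partial_js_{ta}(x)$, using $|a_i|=|z_i||x_i|$. This bounds the left side of (3.6) by $J(x)\max_i|z_i|^{2+\chi}$. If $\chi=0$, we have $z_i^2\le Ck_{\{i\}}(z_i)$. If $\chi=1$, we have $|z_i|^3\le\delta z_i^2+\delta^{3-\alpha}|z_i|^\alpha$.

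Otherwise let $S=\{i:|z_i|>1/2\}$. Since $\alpha>1+\chi$, each term of $R_a$ and of $x_j\partial_jR_a$ is at most $J(x)|z_S|^\alpha\le CJ(x)k_S(z_S)$.

In both cases (3.6) follows from $|z_S|\asymp|v_S/u_S|$ and (3.4).

The probability density proportional to $J^2f$ is again a product and satisfies (3.1), with other constants. Thus, for all $t>0$,
\[
n\E[J^2;|u_S|\le t]\le Ct^{1+\alpha}(1+\log_+(1/t))^{d-1}.
\]
Integrating this bound and using (3.3) gives (3.7) for the terms $g_S$. For $\alpha\ge3$, the remaining term is covered by $nA_n^{-2}\E[J^2X_i^{-4};|X_i|>h]\le C$ in the first bound, and by $A_n^{-1}x_i^{-2}\le Cu_{\{i\}}^{-2}$ in the second. $\Box$

\vspace{3mm}
{\bf C. Extreme observations.}

The next lemma shows that an extreme observation is close to just one of the $2^d-1$ intersections, on the scale of that intersection. It then depends on $a$ through one number only.

\vspace{2mm}
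{\bf Lemma 3.2.} {\it Fix $S$ and $M$, and condition $X$ on $|u_S|\le M$. Then, in probability, $|u_{S'}|\to\infty$ for all $S'\ne S$, and}
\[
\sup_{a\ne0}\frac{|R_a(X)-k_S(v_S/u_S)|}{w_n(a)}\to0. \tag{3.9}
\]

{\bf Proof.} If $r=|S|\ge2$ and $i\in S$, then conditioning on $X_i$ gives
\[
\Pb\big(|u_S|\le M,\ |X_i|>(\log n)^{-2d}\big)\le Ch_r^{1+\alpha}(\log n)^{r-2}\log\log n=o(1/n).
\]
For $r=1$ this event is eventually empty. The coordinates outside $S$ are not affected by the conditioning. So it suffices to treat deterministic sequences $x$ such that $|x_i|\le(\log n)^{-2d}$ for $i\in S$, while $|u_S|$ and $|x_j|$, $j\notin S$, stay away from $0$ and $\infty$.

If $S'$ strictly contains $S$, then $|u_{S'}|\asymp h_{|S|}/h_{|S'|}\to\infty$. If $S'$ misses an element of $S$, then $|u_{S'}|\ge c(\log n)^{2d}h_{|S|}/h\to\infty$. This proves the first claim. It also gives $|x_i|\ge ch$ for all $i$.

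Now take any sequence $a\ne0$, and pass to subsequences as needed. Suppose that $k_S(v_S)/w_n(a)\to0$. Then both terms in the numerator of (3.9) are $o(w_n(a))$. This follows from (3.4), (3.6), the first claim, and $A_nh^2\to\infty$ when $\chi=1$.

We may therefore assume that $k_S(v_S)\ge cw_n(a)$. There are two cases.

{\it Case 1: $S=\{i\}$ is local and $v_S$ is bounded.} Comparison with the other singletons gives $|a|\le Ch|v_S|$. In (3.8), the factor multiplying $|1-z_i|^\alpha$ equals $1$ at $a=0$ and has bounded first and second derivatives in $a$ near $0$. Hence
\[
R_a(x)=k_S(z_i)+O(|z_i||a|+|a|^2)=k_S(v_S/u_S)+o(v_S^2).
\]
This suffices, since $v_S^2\le Cw_n(a)$.

{\it Case 2: $S$ is not local, or $|v_S|\to\infty$.} Now $w_n(a)\asymp|v_S|^\alpha$. For $j\notin S$, comparison with $S\cup\{j\}$ gives $|a_j|\le Ch_{r+1}/h_r\to0$.

We claim that $|z_i|\to\infty$ for every $i\in S$. For local $S$ this is clear. For a non-local singleton, $|v_S|^\alpha\ge cA_nh^2v_S^2$ forces $|v_S|\to\infty$, and the claim follows.

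For $r\ge2$, let $j$ maximize $|a_j|$ over $S$. For any other $i\in S$,
\[
c\,k_{\{j\}}(v_{\{j\}})\le|v_S|^\alpha\le C\big(|v_{\{j\}}|\,|a_i|\,(\log n)^{d/2}\big)^\alpha .
\]
If $|v_{\{j\}}|<1$, then $|a_i|\le Ch|v_{\{j\}}|$, and the right side is $o(|v_{\{j\}}|^{2\alpha})$. This is impossible, because $2\alpha>\max(2,\alpha)$. Hence $|v_{\{j\}}|\ge1$, and then $|a_j|\ge|a_i|\ge c(\log n)^{-d/2}$. The claim follows.

By (3.8), we now have $1+s_a(x)\sim|v_S/u_S|^\alpha\to\infty$. The Taylor terms subtracted in $R_a$ are $O(\max_i|z_i|^{1+\chi})=o(|z_S|^\alpha)$. This proves (3.9). $\Box$

\vspace{2mm}
By Lemma 3.2, any two of the events $\{|u_S|\le M\}$ overlap with probability $o(1/n)$. So the point processes $\{u_S(\xi_l):l\le n\}$ converge jointly to the independent processes $\Pi_S$. Also
\[
n^{-1/2}\sum_l\sigma(\xi_l)\Rightarrow Z'\sim N(0,I\cdot{\rm Id}),\qquad I=\E\sigma_1(X)^2<\infty .
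\]
The limits $Z'$, $Z$ (when $\chi=1$) and $(\Pi_S)$ hold jointly and are independent. Indeed, every joint subsequential limit of the normalized sums and finitely many counts is infinitely divisible, so its Gaussian and Poisson parts are independent. Further, $Z'$ and $Z$ are uncorrelated because $\sigma$ is odd and $Q$ is even.

Using Skorokhod's theorem, we realize the samples for different $n$ on one probability space so that these convergences hold almost surely.

\vspace{3mm}
{\bf D. Expansion of the contrast function.}

For a mixing measure $H$ put
\[
t=\sqrt n\int a\,dH,\qquad V=\chi A_n\int aa^\top dH,\qquad \nu_S=k_S\rho_S,
\]
where $\rho_S$ is the law of $v_S(a)$ under $H$. We measure the distance of $H$ from $\delta_0$ by
\[
W_n(H)=|t|+\int w_n\,dH=|t|+{\rm tr}\,V+\sum_S|\nu_S|.
\]
Let
\[
G(t,V)=\langle Z',t\rangle-\tfrac12I|t|^2+\langle Z,V\rangle-\tfrac12q(V).
\]
Here and below, terms containing $Z$ or $V$ are omitted when $\chi=0$.

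\vspace{2mm}
{\bf Proposition 3.1.} {\it Uniformly in $a$,
\[
\sum_lR_a(\xi_l)=\sum_Sk_S(v_S)y_S(v_S)+o_P(1)\,w_n(a). \tag{3.10}
\]
The same holds with $\xi_l-\theta_n$ in place of $\xi_l$, for any random $\theta_n=O_P(n^{-1/2})$. For each $K$, uniformly over $W_n(H)\le K$,}
\[
L_n(H)=G(t,V)+\sum_S\cL_S(s^{\nu_S})+o_P(1). \tag{3.11}
\]

{\bf Proof.} Call an error {\it negligible} if it tends to zero in probability when $n\to\infty$, then $M\to\infty$, then $\delta\to0$. By (3.7), $\sum_{\xi_l\notin E_M}F(\xi_l)^2$ is negligible.

{\it The sum (3.10).} Since $\E R_a=0$, we can split the sum into centered sums over $E_M$ and over $E_M^c$.

For the second part we use two published facts. First, a family of sets definable in the real exponential field has finite Vapnik--Chervonenkis (VC) dimension \cite{Wil,Las}. Second, a pointwise measurable VC-subgraph class with envelope $F_0$ satisfies
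\[
\E\sup_\phi\Big|\sum_l(\phi(\xi_l)-\E\phi)\Big|\le C(n\E F_0^2)^{1/2},
\]
where $C$ depends only on the VC dimension \cite[Theorems 2.6.7 and 2.14.1]{VW}.

The functions $R_a1_{E_M^c}/w_n(a)$ are continuous in $a\ne0$. For all $n$ and $M$ they belong to the single definable family
\[
\lambda R_a(x)\,1\{|x_S|>t_S\text{ for all }S\},
\]
with parameters $\lambda,a,(t_S)$. Their envelope is $F1_{E_M^c}$. By (3.7), the centered sum over $E_M^c$, divided by $w_n(a)$, is uniformly negligible.

On $E_M$ apply Lemma 3.2. The second bound in (3.7) gives uniform integrability, so the lemma applies to the expectation as well as to the sum. The functions $\kappa_S(v,\cdot)$ are equicontinuous away from $0$. Hence the centered sum over $E_M$ is
\[
\sum_Sk_S(v_S)\int_{|u|\le M}\kappa_S(v_S,u)\,(\Pi_S-\mu)(du)+o_P(1)\,w_n(a).
\]
Letting $M\to\infty$ and $\delta\to0$ proves (3.10).

{\it The shift.} Put $\varepsilon_l=|\theta_n|\sum_j|\xi_{lj}|^{-1}$. Since $\E X_j^{-2}<\infty$, we have $\max_l\varepsilon_l=o_P(1)$ and $\sum_l\varepsilon_l^2=O_P(1)$. When $\varepsilon_l\le1/2$ and $|\theta_n|\le1$, the function $F$ changes by a bounded factor between $\xi_l$ and $\xi_l-\theta_n$. The derivative bound in (3.6) then gives
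\[
\sum_l|R_a(\xi_l-\theta_n)-R_a(\xi_l)|\le Cw_n(a)\sum_l\varepsilon_lF(\xi_l).
\]
The extreme observations contribute $o_P(1)$ to the last sum. The contribution of the others is negligible, by the Cauchy--Schwarz inequality.

{\it The contrast function.} With $s_H=\int s_a\,dH$, write
\[
s_H(\xi_l)=\gamma_l+\int R_a(\xi_l)\,dH,\qquad
\gamma_l=\frac{\langle t,\sigma(\xi_l)\rangle}{\sqrt n}+\frac{\langle V,Q(\xi_l)\rangle}{A_n}.
\]
We have $L_n(H)=\sum_ls_H(\xi_l)-\sum_l\Phi(s_H(\xi_l))$. By (3.10), the first sum equals
\[
\langle Z',t\rangle+\langle Z,V\rangle+\sum_S\int y_S\,d\nu_S+o_P(1).
\]

For the second sum, note that $\max_l|\gamma_l|\to0$ and $\sum_l\gamma_l^2\to I|t|^2+q(V)$ in probability, uniformly for bounded $(t,V)$. For $\alpha\ne3$ this follows from the law of large numbers. For $\alpha=3$ one also uses the convergence of normalized sums of squares in the domain of attraction of the normal law; the mixed products are integrable and centered.

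Outside $E_M$ we have $|s_H(\xi_l)-\gamma_l|\le KF(\xi_l)$. Since $\Phi(s)\sim s^2/2$ at $0$, these observations contribute $\frac12(I|t|^2+q(V))$, up to a negligible error. By Lemma 3.2, the extreme observations contribute
\[
\sum_S\ \sum_{u\in\Pi_S,\ |u|\le M}\Phi(s^{\nu_S}(u))+o_P(1).
\]
The tails of these series are uniformly small, by the domination following (3.5). Now (3.5) gives (3.11). $\Box$

\vspace{3mm}
{\bf E. Proof of Theorem 2.1 and Corollary 2.1.}

{\it Localization.} For $|u|\ge1$ we have $k_S(v/u)\ge c\,k_S(v)|u|^{-\alpha}-C$. Integrating against the probability measure $\rho_S$ gives
\[
s^{\nu_S}(u)\ge c|\nu_S||u|^{-\alpha}-C.
\]
Thus $s^{\nu_S}\ge1$ on $1\le|u|\le c|\nu_S|^{1/\alpha}$. Once $|\nu_S|$ exceeds a random threshold, this set contains at least $c|\nu_S|^{1+1/\alpha}$ points of $\Pi_S$. The first term in (3.5) grows at most linearly in $|\nu_S|$. Also $q(V)\ge c({\rm tr}\,V)^2$. So there is an a.s. finite variable $U$, not depending on $n$ or $H$, such that
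\[
G(t,V)+\sum_S\cL_S(s^{\nu_S})\le U-W_n(H).
\]
The same estimate shows that $\Lambda$ and $\Lambda^\circ$ are finite.

Choose $K$ large. By (3.11), for large $n$ and with probability close to one, $L_n<0$ on $\{W_n=K\}$. Along the segment from $\delta_0$ to any $H$, the function $W_n$ is linear and $L_n$ is concave, and both vanish at $\delta_0$. Hence $L_n<0$ on all of $\{W_n\ge K\}$. It follows that
\[
W_n(\hat H_n)=O_P(1),\qquad \hat\theta_n=O_P(n^{-1/2}), \tag{3.12}
\]
where $\hat\theta_n$ maximizes $L_n(\delta_a)$ over $B$. Corollary 2.1 follows from (3.12) and the definition of $w_n$.

{\it One cluster.} If $H=\delta_a$ with $|a|\le K/\sqrt n$, then $V$ and all $|\nu_S|$ tend to zero. Therefore $2\sup_aL_n(\delta_a)\to|Z'|^2/I$ in probability.

It remains to show that $2\sup_HL_n(H)\to|Z'|^2/I+T$. By passing to subsequences, we may assume that the error in (3.11) tends to zero almost surely for every integer $K$.

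{\it Upper bound.} Take $H_n$ with $W_n(H_n)\le K$. Along a subsequence, $t$, $V$ and all $\nu_S$ converge.

Let $S=\{i\}$ be local. The measures $\rho_S$ have bounded moments of order $\alpha$. So we may assume that they converge weakly to a probability measure $\rho$, with convergence of means. We have $v_S=a_i/h+O(a_i^2/h)$ and $a_i^2\le Ch^{\min(2,\alpha)}k_S(v_S)$. Hence
\[
\int v\,\rho_S(dv)=\frac{t_i}{\sqrt n\,h}+O(h^{\min(2,\alpha)-1})\to0 ,
\]
and $\rho$ has mean zero. The limit of $\nu_S$ is $k_S\rho$ plus some mass $\tau$ at $\pm\infty$. This is an admissible argument in (2.2).

For non-local $S$, the limit is an admissible argument in (2.1). By the continuity of (3.5), $\limsup_n2L_n(H_n)\le|Z'|^2/I+T$.

{\it Lower bound.} We show that the limiting parameters can be chosen separately. Fix $t$ and numbers $\tau_S\ge0$.

If $\alpha<3$, fix compactly supported laws $\rho_1,\dots,\rho_d$ with mean zero. Start from the law of $t/\sqrt n+h\eta$, where $\eta$ has independent coordinates with these laws. If $\alpha\ge3$, fix $V\succeq0$. Start from the law of $t/\sqrt n+A_n^{-1/2}V^{1/2}\eta$, where $\eta$ is a vector of independent random signs. In the limit, the starting law has the prescribed $t$ and the prescribed $\rho_i$ or $V$. Its non-local $\nu_S$ tend to zero.

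For each $S$, let $a^S$ have coordinates $\varepsilon$ on $S$ and $0$ elsewhere, with $\varepsilon>0$ fixed so that $a^S\in B$. Add the mass $\tau_S|v_S(a^S)|^{-\alpha}$ at $a^S$, and renormalize. This adds $\tau_S|u|^{-\alpha}$ to the limit of $s^{\nu_S}$. By (3.2), its other effects vanish:
\begin{itemize}
\item it adds $O((h_{|S|}/h_{|S'|})^\alpha)$ to $|\nu_{S'}|$ if $S'$ is a proper subset of $S$;
\item it adds nothing to $\nu_{S'}$ if $S'\not\subset S$;
\item it changes $t$ and $V$ by $O(A_nh^\alpha)$.
\end{itemize}

Finally, compactly supported $\rho$ suffice in (2.2). Indeed, replacing the two tails of $\rho$ by atoms at their barycentres preserves the mean and approximates $k_S\rho$ weakly. So (3.11) gives $\liminf_n2\sup_HL_n(H)\ge|Z'|^2/I+T$. $\Box$

\vspace{3mm}
{\bf F. Proof of Theorem 2.2.}

Let $m_S$ be the maximum of $y_S$ on $[-\infty,\infty]$. Let $\mathcal A$ be the event that all $m_S<0$ and, if $\chi=1$, that $Z\prec0$.

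{\it The probability of $\mathcal A$.} For $b$ as in (3.3), the variable $\int|u|^{-b}(\Pi-\mu)(du)$ is strictly stable of index $(1+\alpha)/b\in(1,2)$, with positive jumps only. By Zolotarev's formula, such a variable is negative with probability equal to the reciprocal of its index \cite[Chapter VIII]{Ber}.

For non-local $S$, and for all $S$ when $\alpha=2$, the function $y_S$ is constant and equals this variable with $b=\alpha$. Then $\Pb(m_S<0)=\alpha/(1+\alpha)$. For local $S$, the values at $v=0$ and $v=\infty$ give $\Pb(m_S<0)\le\min(2,\alpha)/(1+\alpha)$.

Next we show that $\Pb(m_S=0)=0<\Pb(m_S<0)$ for local $S$. Write the positive points of $\Pi_S$ as $(2\Gamma_j)^{1/(1+\alpha)}$, where $\Gamma_j$ are the arrival times of a unit Poisson process. Condition on the negative points and on all spacings $\Gamma_{j+1}-\Gamma_j$. The variable $\Gamma_1$ is still exponential.

For each $v$, the function $\kappa_S(v,u)$ decreases strictly to zero on $u>0$. So $y_S(v)$ is strictly decreasing in $\Gamma_1$, and so is the attained maximum $m_S$. Hence $\Pb(m_S=0)=0$.

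By (3.3), the sum of $\kappa_S(v,u)$ over the positive points diverges. Monotone convergence therefore gives $y_S(v)\downarrow-\infty$ as $\Gamma_1\to\infty$. By compactness of $[-\infty,\infty]$, we have $m_S<0$ for all large $\Gamma_1$. Hence $\Pb(m_S<0)>0$.

If $m_S\le0$, the term of $T$ belonging to $S$ vanishes, by (3.5). If $m_S>0$, that term is positive. For non-local $S$, take $\tau$ small. For local $S$, choose a finite $v\ne0$ with $y_S(v)>0$, and take
\[
\rho=\varepsilon\delta_v+(1-\varepsilon)\delta_{-\varepsilon v/(1-\varepsilon)},\qquad\tau=0.
\]
Then (3.5) equals $\varepsilon k_S(v)y_S(v)+O(\varepsilon^2)$. Similarly, $\bar\chi^2=0$ exactly when $Z\preceq0$, and $\det Z\ne0$ almost surely. Thus $\{T=0\}=\mathcal A$ up to a null set, and $\Pb(\mathcal A)$ is the right side of (2.4).

{\it Upper bound.} If $\hat N_n=1$, then $T_n=0$. By Theorem 2.1,
\[
\limsup_n\Pb(\hat N_n=1)\le\Pb(T=0)=\Pb(\mathcal A).
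\]

{\it Lower bound.} We verify Lindsay's gradient criterion \cite{Lin} at $\hat\theta_n$. By (3.12), with probability tending to one $\hat\theta_n$ is interior to $B$, and so $\sum_l\sigma(\xi_l-\hat\theta_n)=0$.

If $\chi=1$, we also have
\[
A_n^{-1}\sum_lQ(\xi_l-\hat\theta_n)=Z+o_P(1).
\]
To see this, note that $\nabla Q$ is odd and is bounded by the integrable function $J(x)\sum_i|x_i|^{-3}$. Also $\max_{l,j}|\hat\theta_n|/|\xi_{lj}|=o_P(1)$. The law of large numbers and dominated convergence then give $n^{-1}\sum_l\nabla Q(\xi_l-\lambda\hat\theta_n)=o_P(1)$, uniformly in $\lambda\in[0,1]$. Integrating in $\lambda$ and using (3.12) proves the display.

The shifted form of (3.10) now yields, uniformly in $a$,
\[
\sum_ls_a(\xi_l-\hat\theta_n)=\chi A_na^\top Za+\sum_Sk_S(v_S)y_S(v_S)+o_P(1)\,w_n(a).
\]
On $\mathcal A$, outside an event of vanishing probability, this is negative for every $a\ne0$. Since $\log(1+s)\le s$, every $H\ne\delta_{\hat\theta_n}$ then satisfies
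\[
L_n(H)-L_n(\delta_{\hat\theta_n})\le\int\sum_ls_{b-\hat\theta_n}(\xi_l-\hat\theta_n)\,H(db)<0 .
\]
So $\delta_{\hat\theta_n}$ is the only maximizer, and $\liminf_n\Pb(\hat N_n=1)\ge\Pb(\mathcal A)$. $\Box$

\section{Examples and limiting cases.}

{\bf A. Zeros of order at most one. Proof of Theorem 2.3.}

We show that $\sup_aL_n(\delta_a)=O_P(1)$, while the supremum over two-point measures diverges. Both claims reduce to $d=1$. Indeed, $L_n(\delta_a)$ is a sum over coordinates, and we may place $H$ on the first axis.

{\it One cluster.} We use the method of \cite{IK}. For bounded $a$,
\[
D(a)=\int\big(\sqrt{f(x-a)}-\sqrt{f(x)}\big)^2dx\asymp
\begin{cases}|a|^{1+\alpha},&\alpha<1,\\ a^2\log(e+1/|a|),&\alpha=1.\end{cases}
\]
This follows by splitting the integral at $|x|=2|a|$. Choose $\varepsilon_n$ with $nD(\varepsilon_n)\asymp1$, and put $\zeta(v)=\exp(L_n(\delta_{v\varepsilon_n})/2)$. On the range where $v\varepsilon_n$ stays bounded,
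\[
\E|\zeta(v)-\zeta(v')|^2\le C|v-v'|^{1+\alpha/2}\quad(|v-v'|\le1),\qquad
\E\zeta(v)\le Ce^{-c|v|}.
\]
Dyadic chaining from the mesh $2^{-r}$ gives
\[
\E\sup_{[j,j+1]}\zeta\le C2^re^{-c|j|}+C2^{-r\alpha/4}.
\]
With $r=\lfloor c|j|/2\rfloor$ these bounds are summable in $j$. This proves the first claim.

{\it Two clusters.} As in Hartigan's argument \cite{Har}, we look for many weakly correlated directions. Suppose that for each $r$ there are two-point measures $H_{n,1},\dots,H_{n,r}$ such that
\[
(L_n(H_{n,j}))_{j\le r}\Rightarrow(\eta_j-\tfrac12)_{j\le r}, \tag{4.1}
\]
where the $\eta_j$ are jointly normal and standard, with correlations at most $1/2$. By Slepian's inequality, $\max_{j\le r}\eta_j\to\infty$ in probability as $r\to\infty$. So it suffices to prove (4.1).

Let $\alpha<1$. Then $s_a\in L^2(f)$ and $\|s_a\|^2\ge c|a|^{1+\alpha}$. Outside any fixed neighbourhood of $0$, the squared norm is only $O(a^2)$. Hence $s_a/\|s_a\|$ tends weakly to zero as $a\to0$. We can therefore choose $a_1,\dots,a_r$ whose scores have correlations at most $1/2$. Let $H_{n,j}$ put mass $1/(\sqrt n\|s_{a_j}\|)$ at $a_j$ and the rest at $0$. The central limit theorem gives (4.1).

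Let $\alpha=1$, and write $f(x)\sim c_0|x|$ at $0$. For $j\le r$ put
\[
\beta_j=4^{-j},\quad a=n^{\beta_j-1/2},\quad
\lambda=\frac{1}{a\sqrt{4c_0\beta_j\,n\log n}},\quad b=-\frac{\lambda a}{1-\lambda}.
\]
Take $H_{n,j}=\lambda\delta_a+(1-\lambda)\delta_b$, which has mean zero. From $|1-z|=1-z+2(z-1)_+$ we get
\[
s_y(x)-y\sigma(x)=2(y/x-1)_+\,e^{\psi(x)-\psi(x-y)}+O\big(J(x)y^2(1+|y/x|)\big).
\]
Let $x_n=n^{-1/2}(\log n)^{-1/4}$. With probability tending to one, no observation lies in $[-x_n,x_n]$. This interval contributes $O(n\lambda ax_n)=o(1)$ to $n\E|s_{H_{n,j}}|$.

Outside the interval, $(b/x-1)_+=0$. There $s_{H_{n,j}}$ equals $2\lambda(a/x-1)_+$, up to a term with second moment $o(1/n)$. These main terms tend to zero uniformly. For $j\le j'$, their covariance multiplied by $n$ tends to $(\beta_{j'}/\beta_j)^{1/2}=2^{j-j'}$. Lindeberg's theorem and the expansion of $\log(1+s)$ give (4.1). $\Box$

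\vspace{3mm}
{\bf B. A faint second cluster.}

Let $\alpha>1$, and let $a^*\in B$ have non-zero coordinates. For $S=\{1,\dots,d\}$ and $\tau>0$, consider the alternatives
\[
H_n=(1-\lambda_n)\delta_0+\lambda_n\delta_{a^*},\qquad
\lambda_n=\tau|v_S(a^*)|^{-\alpha}\asymp\tau\,(n\log^{d-1}n)^{-\alpha/(1+\alpha)}. \tag{4.2}
\]
By (3.11), $L_n(H_n)\Rightarrow\cL_S(s)$ with $s(u)=\tau|u|^{-\alpha}$. Scaling gives
\[
\int(\sqrt{1+s}-1)^2d\mu=C\tau^{1+1/\alpha}<\infty .
\]
So $e^{\cL_S(s)}$ is the density of the Poisson law with intensity $(1+s)\mu$, and it has mean one. The alternatives are therefore contiguous, and no test is consistent against them.

By Le Cam's third lemma, under these alternatives $T_n$ converges to the same functional (2.3), with this new intensity for $\Pi_S$. The limit is at least $2\cL_S(s)$. Under the new intensity, Markov's inequality gives
\[
\Pb(2\cL_S(s)\le x)\le\exp\big(x/4-C\tau^{1+1/\alpha}/2\big).
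\]
So the limiting power of $T_n$, at any fixed critical value, tends to one as $\tau\to\infty$. The test thus attains the detection scale (4.2), which is smaller than $n^{-1/2}$ by a power of $n$.

\vspace{3mm}
{\bf C. Several true clusters on the line.}

Let $d=1$ and $\alpha>1$. Suppose that the true density $p$ is a mixture of $N\ge2$ clusters, with distinct centres interior to $B$. Then
\[
\limsup_n\Pb(\hat N_n\le N)\le1/2. \tag{4.3}
\]

Here $p$ has no zeros, and the regular theory applies. Let $p_\theta$ be the $N$-component model. Near the truth, $\log p_\theta$ is $C^1$ in $\theta$, with gradient bounded by $J(x)$. Distinct translates of $f$ and their derivatives are linearly independent, as their Fourier transforms show. So the model is identifiable up to labels, and its information matrix is non-singular.

By Wald's theorem and \cite[Theorem 5.39]{vdV}, a maximizer $\hat\theta$ over at most $N$ clusters is consistent and asymptotically linear in the score. Fix $a\in B$ different from the true centres. The functions $f(\cdot-a)/p_\theta$ are locally Lipschitz in $\theta$ with envelope $J$, so they form a Donsker class. Hence
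\[
n^{-1/2}\sum_l\big(f(\xi_l-a)/p_{\hat\theta}(\xi_l)-1\big)\Rightarrow N(0,\omega^2).
\]
Here $\omega^2$ is the residual variance of $f(\cdot-a)/p-1$ after projection on the scores. It is positive, by the same linear independence. If $\hat N_n\le N$, we may take $p_{\hat\theta}=f_{\hat H_n}$, and the gradient criterion forces the left side to be at most zero. This proves (4.3).

Together with Theorem 2.2, this answers the motivating question of \cite{OSZ} for these kernels on the line. {\it For $\alpha>1$ and every true number of clusters $N$,
\[
\liminf_n\Pb(\hat N_n\ne N)\ge1/3,
\]
with equality only for $N=1$, $\alpha=2$.}

\section{Concluding remarks.}

{\bf Bounds and penalties.} If a single atom does not maximize the likelihood, then by concavity some two-point measure improves on it. So (2.4) is unchanged if the number of fitted clusters is bounded by any integer at least $2$.

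Suppose instead that additional clusters are penalized, and that the truth is one cluster. For $\alpha>1$, Theorem 2.1 shows that any penalty tending to infinity removes the overestimation, with no bound on the number of fitted clusters. For $\alpha\le1$, Theorem 2.3 shows that a bounded penalty per cluster leads to overestimation with probability tending to one.

\vspace{2mm}
{\bf What remains open.} We have assumed a known symmetric kernel, the same exponent in every coordinate, and a compact set $B$. We have not treated several true clusters in dimension $d\ge2$, where the components can have common zeros. We do not have a closed form for $p(\alpha)$ when $\alpha\ne2$.

For $d\ge2$ the scales $h_r$ differ only by powers of $\log n$. Convergence in (2.3) may therefore be slow, and we have not estimated its rate.

\end{document}
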